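\documentclass[twocolumn]{autart}
\usepackage{natbib}
\usepackage{amsmath,amssymb}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\real}{\mathbb R}
\newcommand{\cplx}{\mathbb C}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\done}{\hfill$\square$}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Exact Passivity Conditions for a Grid-forming Converter under Matching Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A power converter under matching control is known to be passive relative to an operating point, in its own rotating frame, if its DC-side damping is large enough. We determine exactly how much damping is needed. We study one converter with constant modulation amplitude that feeds a balanced, linear, strictly lossy AC circuit of any order. We show that strict passivity, with an arbitrary storage function, is equivalent to an inequality between steady states and to a linear matrix inequality. For the standard LC filter this gives a necessary and sufficient condition in closed form, whose threshold can be smaller than the known one by any factor. For the same filter we find the exact threshold for passivity at the AC port alone. Above it, proportional DC-side control gives global exponential stability for every memoryless load that is passive relative to the operating point. Below it, a passive admittance in parallel with a current source creates a second equilibrium. When the frequency is confined to a band, we give an explicit condition that is always necessary for strict AC-port passivity and is sufficient for large inertia. The results include the constant-field synchronous machine and decide two benchmark cases that a recent Riccati test leaves undecided.
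\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

As synchronous machines (SMs) are retired, power converters must take over the task of forming the grid voltage and frequency. The loads that a converter will feed are rarely known when it is designed. Passivity is a natural specification in this situation, since it is checked on the converter alone and yields stability for a whole class of loads.

The {\em matching control} of \citet{AJD18} sets the modulation frequency proportional to the DC voltage, with gain $\eta$, and thereby gives the converter the equations of a SM. The main theorem of that paper concerns a converter with DC conductance $G_{dc}$ and a filter with parameters $R,L,G,C$. It states that the converter is strictly passive at its DC and AC ports, relative to an operating point with inductor current $i^*$ and capacitor voltage $v^*$, if
\begin{equation}
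\label{eq:old}
\frac{G_{dc}}{\eta^2}>D_0:=\frac{C^2|v^*|^2}{4G}+\frac{L^2|i^*|^2}{4R}\,.
\end{equation}
Global stability under proportional (P) and PID control is then deduced for loads made of an admittance and a current source. The proof follows \citet{CT14} and takes the shifted physical energy as storage function. The same choice underlies the port-Hamiltonian criterion of \citet{MMOS19} and the machine condition of \citet{KRP26a}, which is \eqref{eq:old} with $C=0$.

The strongest test we know of is due to \citet{KRP26b}. For a SM with constant torque and bounded speed deviation, it searches over quadratic storage functions by means of a Riccati equation. All of these conditions are only sufficient. When they fail, one cannot tell whether the device or the test is at fault.

Another line of work treats angle synchronization, either with an infinite bus \citep{NW18,TAD20} or among several units \citep{JS20,J26}. We do not address that question. As in \citet{AJD18}, there is one grid-forming unit, and all signals are expressed in its rotating frame.

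This paper makes three contributions.
First, for any balanced, linear, strictly lossy AC circuit, we prove that strict passivity is decided by the steady states alone (Theorem~\ref{thm:main}). For the LC filter, \eqref{eq:old} becomes necessary and sufficient once an explicit square is subtracted from $D_0$ (Theorem~\ref{thm:LC}).
Second, for the LC filter under P control, we characterize strict passivity at the AC port by one explicit function of frequency. On a bounded frequency band the resulting condition is necessary, and it is sufficient for large inertia (Theorem~\ref{thm:band}). On the whole frequency axis it is necessary and sufficient for every inertia (Theorem~\ref{thm:global}).
Third, we show that passivity with suitably weighted ports is also necessary for absolute stability (Theorem~\ref{thm:abs}). For the LC filter this extends the P and PID stability results of \citet{AJD18} to nonlinear loads under a weaker condition, which is sharp for P control (Corollary~\ref{cor:pid}).

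Section~\ref{sec:model} presents the models and the properties of interest. Section~\ref{sec:exact} treats passivity at all ports, and Section~\ref{sec:ac} treats the converter under DC-side control. Section~\ref{sec:case} contains numerical examples, and Section~\ref{sec:concl} concludes.

\section{The Converter Model, the Machine Model, \& their Ports}
\label{sec:model}

\subsection{Preliminaries}

We identify a $dq$-vector with a complex number, so that rotation by $\pi/2$ is multiplication by $j$. We write $\ip{a}{b}=\re(a^{\mathsf H}b)$ and $|a|^2=\ip aa$. A bar denotes conjugation, a star an operating-point value, and a tilde the deviation from that value. A Hermitian form is a function $F(\xi)=\xi^{\mathsf H}H\xi$ with $H=H^{\mathsf H}$. It satisfies $F(\alpha\xi)=|\alpha|^2F(\xi)$ for $\alpha\in\cplx$.

We use two classical facts. The first is the strict Kalman--Yakubovich--Popov (KYP) lemma for complex data, which needs no controllability \citep{Y73,IH05}.

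\begin{lem}[KYP]
\label{lem:kyp}
Let $\mathsf A,\mathsf B$ be complex matrices with $\mathsf A$ Hurwitz, and let $F(x,u)$ be a Hermitian form. Suppose that $F$ is positive definite on the subspace $\{x=0\}$ and on $\{j\nu x=\mathsf Ax+\mathsf Bu\}$ for every $\nu\in\real$. Then there is a Hermitian $P$ such that $F(x,u)-\ip{Px}{\mathsf Ax+\mathsf Bu}$ is positive definite.
\end{lem}

The second underlies the complex S-procedure of \citet{FY79}. We recall its short proof.

\begin{lem}[Three Hermitian forms]
\label{lem:three}
Let the components of $F:\cplx^r\to\real^3$ be Hermitian forms. Then every finite sum of values of $F$ is a value of $F$.
\end{lem}

\begin{pf}
It suffices to treat $F(\xi_1)+F(\xi_2)$. Let $H_1,H_2,H_3$ be the matrices of the forms and $U=[\xi_1\ \xi_2]$. The Hermitian $2\times2$ matrices have real dimension four. Hence some Hermitian $X\neq0$ satisfies $\operatorname{tr}(U^{\mathsf H}H_aUX)=0$ for $a=1,2,3$. Choose $t\in\real$ so that $I+tX$ is positive semidefinite and singular, say $I+tX=yy^{\mathsf H}$. Then $F(Uy)=F(\xi_1)+F(\xi_2)$. \done
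\end{pf}

\subsection{Converter and Synchronous Machine Models}

Let $v_{dc}$, $i_{dc}$ and $C_{dc}$ be the DC voltage, source current and capacitance, and let $\mu>0$ be the constant modulation amplitude. Put $\omega=\eta v_{dc}$, $\tau=i_{dc}/\eta$ and
\[
M=\frac{C_{dc}}{\eta^2},\qquad D=\frac{G_{dc}}{\eta^2},\qquad \psi=\frac{\mu}{2\eta}\,.
\]
The closed-loop $dq$-model of \citet{AJD18} is then
\begin{subequations}
\label{eq:LC}
\begin{align}
M\dot\omega&=-D\omega+\tau-\ip{j\psi}{i},\\
L\tfrac{d}{dt}i&=-(R+j\omega L)i+j\omega\psi-v,\\
C\dot v&=-(G+j\omega C)v+i-i_l,
\end{align}
\end{subequations}
where $i_l$ is the load current. We assume $M,D,\psi,R,L,G>0$ and $C\ge0$.

\begin{rem}[Machine model]
For $C=0$, the voltage $v=(i-i_l)/G$ is an output. Then \eqref{eq:LC} is the constant-field SM of \citet{KRP26a,KRP26b}, up to the orientation of the $d$-axis and the sign of $i_l$. \done
\end{rem}

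We also allow a general AC circuit with $m\ge1$ ports:
\begin{subequations}
\label{eq:net}
\begin{align}
M\dot\omega&=-D\omega+\tau-\ip{jb}{z},\\
\tfrac{d}{dt}Ez&=-(A+j\omega E)z+j\omega b-(0,i_l).
\end{align}
\end{subequations}
Here $z=(x,v)$ consists of internal variables $x\in\cplx^n$, $n\ge 1$, and port voltages $v\in\cplx^m$. The load currents are $i_l\in\cplx^m$, and $b$ is a constant vector. We assume that
\[
E=\operatorname{diag}(E_x,C_1,\dots,C_m),\qquad A+A^{\mathsf H}\succ0,
\]
with $E_x\succ0$ diagonal and $C_k\ge0$. This covers higher-order filters and meshed networks of $\Pi$-lines, provided that each inductor has a series resistance and each bus a shunt conductance. The upper left $n\times n$ block of $A$ is denoted by $A_{xx}$. Model \eqref{eq:LC} is the case
\[
x=i,\quad E=\operatorname{diag}(L,C),\quad
A=\left[\begin{smallmatrix}R&1\\-1&G\end{smallmatrix}\right],\quad b=(\psi,0).
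\]

The {\em state} is $(\omega,Ez)$. A {\em trajectory} is a piecewise continuous solution $(\omega,z,\tau,i_l)$ whose state is continuous and piecewise $C^1$. A {\em steady state} is a constant trajectory, with any constant inputs. We fix one steady state $(\omega^*,z^*,\tau^*,i_l^*)$ as the operating point and write $\tilde\xi=(\tilde\omega,\tilde z)$.

\subsection{Passivity and stability objectives}

The shifted powers supplied at the ports are
\[
s_0=\tilde\omega\tilde\tau=\tilde v_{dc}\tilde i_{dc},\qquad
s_k=-\ip{\tilde v_k}{\tilde i_{l,k}},\quad 1\le k\le m.
\]
For weights $\kappa\in\real^{m+1}_{>0}$, let $s_\kappa=\sum_{k=0}^m\kappa_ks_k$. We study three properties.

{\em (i) Passivity.} The system is $\kappa$-passive if there are $\varepsilon\ge0$ and a continuous function $S\ge0$ of the state, vanishing at the operating point, such that
\begin{equation}
\label{eq:diss}
S\big|_{t=T}-S\big|_{t=0}\le\int_0^T\big(s_\kappa-\varepsilon|\tilde\xi|^2\big)\,dt
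\end{equation}
along all trajectories. It is {\em strictly} $\kappa$-passive if one can take $\varepsilon>0$. We omit $\kappa$ when all weights equal one. Strict passivity in this sense is what \citet{AJD18} establish under \eqref{eq:old}.

{\em (ii) AC-passivity.} Let $\mathcal I$ be an interval with $\omega^*$ in its interior. System \eqref{eq:LC} is (strictly) AC-passive on $\mathcal I$ if the same holds with $s_1$ in place of $s_\kappa$, along those trajectories that have $\tau\equiv\tau^*$ and $\omega(t)\in\mathcal I$. Here $S$ need only be defined for $\omega\in\mathcal I$.

{\em (iii) Absolute stability.} Let $\mathcal H=\frac12M\tilde\omega^2+\frac12\ip{\tilde z}{E\tilde z}$. The system is absolutely stable if there is $K>0$ such that every trajectory on every interval $[0,T]$ satisfies
\begin{equation}
\label{eq:abs}
\mathcal H(T)+\int_0^T\!|\tilde\xi|^2\le K\Big(\mathcal H(0)+\max_{k,\;t\le T}\int_0^t\! s_k\Big).
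\end{equation}
If each port is terminated by a device that is passive relative to the operating point, then $\int_0^ts_k$ is at most the initial storage of device $k$. Thus \eqref{eq:abs} is one stability estimate for all such sources and loads, which may be nonlinear, time-varying and dynamic.

\section{Exact Passivity of Matching Control}
\label{sec:exact}

\subsection{Passivity from Steady States}

The key step is to replace the real frequency deviation by a complex variable $w$. For $\xi=(w,z)=(w,x,v)\in\cplx^{1+n+m}$, define the complex-linear map
\[
\mathcal N\xi=Az-jw(b-Ez^*).
\]
Let $\mathcal N_x\xi$ denote its first $n$ entries and $\mathcal N_k\xi$ the entry of port $k$. Subtracting the operating point from \eqref{eq:net} gives
\begin{subequations}
\label{eq:err}
\begin{align}
M\dot{\tilde\omega}&=-D\tilde\omega+\tilde\tau-\ip{jb}{\tilde z},\\
\tfrac{d}{dt}E\tilde z&=-\mathcal N\tilde\xi-j\omega E\tilde z-(0,\tilde i_l).
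\end{align}
\end{subequations}
For $1\le k\le m$ and Hermitian $P$, introduce the Hermitian forms
\begin{align*}
F_0(\xi)&=D|w|^2+\ip{jwb}{z},& F_k(\xi)&=\ip{v_k}{\mathcal N_k\xi},\\
F_P(\xi)&=\ip{Px}{E_x^{-1}\mathcal N_x\xi},& F_\kappa&=\textstyle\sum_{k=0}^m\kappa_kF_k.
\end{align*}
Since $\ip{Px}{jx}=0$, every trajectory satisfies
\begin{subequations}
\label{eq:bal}
\begin{align}
\tfrac{d}{dt}\tfrac12M\tilde\omega^2&=s_0-F_0(\tilde\xi),\\
\tfrac{d}{dt}\tfrac12C_k|\tilde v_k|^2&=s_k-F_k(\tilde\xi),\\
\tfrac{d}{dt}\tfrac12\ip{\tilde x}{P\tilde x}&=-F_P(\tilde\xi).
\end{align}
\end{subequations}
Finally, define the complex subspaces
\[
\mathcal K_\nu=\{\mathcal N_x\xi+j\nu E_xx=0\},\ \nu\in\real,\quad \mathcal K_\infty=\{x=0\}.
\]
In a steady state, the rows of \eqref{eq:err} that contain an input merely determine that input. Therefore
\begin{equation}
\label{eq:ss}
\begin{gathered}
\xi\text{ is the deviation of a steady state}\\
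\iff\ w\in\real\ \text{ and }\ \xi\in\mathcal K_{\omega^*+w}.
\end{gathered}
\end{equation}
At such a steady state, $s_k=F_k(\xi)$ for $0\le k\le m$.

\begin{thm}[Steady states decide passivity]
\label{thm:main}
For system \eqref{eq:net} and $\kappa\in\real^{m+1}_{>0}$, the following are equivalent:
\begin{enumerate}
\item The system is strictly $\kappa$-passive.
\item For some $\varepsilon>0$, every steady state has $s_\kappa\ge\varepsilon|\tilde\xi|^2$.
\item $F_\kappa$ is positive definite on $\mathcal K_\nu$ for all $\nu\in\real\cup\{\infty\}$.
\item $F_\kappa+F_P$ is positive definite for some Hermitian $P$.
\end{enumerate}
Every $P$ in (4) is positive definite, and a storage function is
\begin{equation}
\label{eq:V}
\mathcal V=\tfrac12\kappa_0M\tilde\omega^2+\tfrac12\ip{\tilde x}{P\tilde x}+\tfrac12\sum_{k=1}^m\kappa_kC_k|\tilde v_k|^2 .
\end{equation}
\end{thm}

\begin{pf}
$(1)\Rightarrow(2)$. Apply \eqref{eq:diss} to constant trajectories.

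$(2)\Rightarrow(3)$. We show that a Hermitian form $F$ that is nonnegative on all steady-state deviations is nonnegative on every $\mathcal K_\nu$. The choice $F=F_\kappa-\varepsilon|\xi|^2$ then gives (3).

Let $\xi\in\mathcal K_\nu$ with $\nu\in\real\setminus\{\omega^*\}$ and $w\ne0$. By \eqref{eq:ss}, the complex multiple $(\nu-\omega^*)\xi/w$ is a steady-state deviation. Hence $F(\xi)\ge0$. Next, $A_{xx}+j\nu E_x$ is invertible, because its Hermitian part is positive definite. Thus $\mathcal K_\nu$ is the graph of a linear map $(w,v)\mapsto x$, which is continuous in $\nu$ and tends to zero as $|\nu|\to\infty$. The cases $w=0$, $\nu=\omega^*$ and $\nu=\infty$ follow by taking limits.

$(3)\Rightarrow(4)$. Apply Lemma~\ref{lem:kyp} with $u=(w,v)$ and $\mathsf Ax+\mathsf Bu=-E_x^{-1}\mathcal N_x\xi$. The matrix $\mathsf A=-E_x^{-1}A_{xx}$ is Hurwitz, since $E_x\mathsf A+\mathsf A^{\mathsf H}E_x\prec0$.

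$(4)\Rightarrow(1)$. The form $F_\kappa$ vanishes when $w=0$ and $v=0$. Hence $P\mathsf A+\mathsf A^{\mathsf H}P\prec0$, and so $P\succ0$. By \eqref{eq:bal}, $\dot{\mathcal V}=s_\kappa-(F_\kappa+F_P)(\tilde\xi)$, which gives \eqref{eq:diss} with $\varepsilon>0$. \done
\end{pf}

Statement (4) is a linear matrix inequality in $(\kappa,P)$. It does not involve $M$, and no non-quadratic storage function can improve on it.

\subsection{A Closed Form for the LC Filter}

For \eqref{eq:LC}, put
\[
\lambda=\psi-Li^*,\qquad c=Cv^*.
\]
With $P=pL$ we have $F_P=pF_L$, and the three forms are
\begin{align*}
F_0&=D|w|^2+\ip{jw\psi}{i},\\
F_1&=\ip{v}{Gv-i+jwc},\\
F_L&=\ip{i}{Ri+v-jw\lambda}.
\end{align*}
Note that $F_L$ vanishes on every $\mathcal K_\nu$, and that
\begin{equation}
\label{eq:w0}
F_0=0,\quad F_1+F_L=R|i|^2+G|v|^2\quad\text{if }w=0 .
\end{equation}
For $q>0$, set $\gamma=\sqrt{RG/(1+RG)}$ and
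\begin{gather*}
\ell_q=q\psi-\lambda,\qquad f_q=\gamma\,(q\psi+\lambda+c/G),\\
\Phi(q)=\frac{|c|^2}{4G}+\frac{|\ell_q|^2}{4R}-\frac{\big(|\ell_q+f_q|-|\ell_q-f_q|\big)^2}{16R}\,.
\end{gather*}
The triangle inequality gives $\Phi(q)\ge|c|^2/(4G)$.

\begin{thm}[Exact passivity condition]
\label{thm:LC}
System \eqref{eq:LC} is strictly $(q,1)$-passive if and only if $qD>\Phi(q)$. If $qD<\Phi(q)$, it is not $(q,1)$-passive. In particular, it is strictly passive if and only if
\begin{equation}
\label{eq:new}
\frac{G_{dc}}{\eta^2}>D^\sharp:=D_0-\frac{\big(|Li^*+f|-|Li^*-f|\big)^2}{16R},
\end{equation}
where $f=\gamma\,(\mu/\eta-Li^*+Cv^*/G)$.
\end{thm}

\begin{pf}
By Theorem~\ref{thm:main}, we must decide whether
\begin{align}
qF_0+F_1+pF_L={}&qD|w|^2+pR|i|^2+G|v|^2\nonumber\\
&+\ip{jw(q\psi-p\lambda)}{i}\nonumber\\
&+\ip{jwc+(p-1)i}{v}
\label{eq:Q}
\end{align}
is positive definite for some $p\in\real$. Let $\rho=RG$ and
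\begin{align*}
\Delta(p)&=4\rho p-(p-1)^2,\\
a(p)&=q\psi-p\lambda-(p-1)c/(2G).
\end{align*}
Minimizing \eqref{eq:Q} over $v$ leaves
\[
\Big(qD-\frac{|c|^2}{4G}\Big)|w|^2+\frac{\Delta(p)}{4G}|i|^2+\ip{jw\,a(p)}{i}.
\]
Hence \eqref{eq:Q} is positive definite if and only if
\begin{equation}
\label{eq:pcond}
\Delta(p)>0,\qquad qD>\frac{|c|^2}{4G}+\frac{G|a(p)|^2}{\Delta(p)}\,.
\end{equation}
The roots of $\Delta$ are $p_\pm=(\sqrt{1+\rho}\pm\sqrt\rho)^2$. They satisfy $p_+p_-=1$, $(p_+-p_-)^2=16\rho(1+\rho)$ and
\[
a(p_\pm)=\sqrt{p_\pm(1+\rho)}\;(\ell_q\mp f_q).
\]
Parametrize the interval $(p_-,p_+)$ by $p=(p_-+tp_+)/(1+t)$ with $t>0$, and let $u=tp_+$. Then $\Delta(p)=16\rho(1+\rho)t/(1+t)^2$. Since $a$ is affine,
\[
\frac{G|a(p)|^2}{\Delta(p)}=\frac{|(\ell_q+f_q)+u(\ell_q-f_q)|^2}{16Ru}\,.
\]
For any $y_1,y_2\in\cplx$,
\begin{align*}
\inf_{u>0}\frac{|y_1+uy_2|^2}{u}&=2|y_1||y_2|+2\ip{y_1}{y_2}\\
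&=|y_1+y_2|^2-(|y_1|-|y_2|)^2 .
\end{align*}
So \eqref{eq:pcond} holds for some $p$ exactly when $qD>\Phi(q)$.

Now suppose that the system is $(q,1)$-passive. The argument for $(2)\Rightarrow(3)$ above shows that $qF_0+F_1\ge0$ on every $\mathcal K_\nu$. Replacing $D$ by any $D'>D$ adds $q(D'-D)|w|^2$ to this form. By \eqref{eq:w0}, it is then positive definite on every $\mathcal K_\nu$. Hence $qD'>\Phi(q)$ for all $D'>D$, and $qD\ge\Phi(q)$. Finally, $\ell_1=Li^*$ and $f_1=f$, so $\Phi(1)=D^\sharp$. \done
\end{pf}

Condition \eqref{eq:old} is \eqref{eq:pcond} with $p=q=1$. It is exact if and only if $\ip{i^*}{f}=0$. The ratio $D_0/D^\sharp$ is unbounded. Indeed, take $i^*$ real with $0<Li^*<2\gamma\psi/(1+\gamma)$ and let $C\to0$. In the limit $f$ is real and larger than $Li^*$. Thus $D^\sharp\to0$, whereas $D_0\to(Li^*)^2/(4R)$.

\subsection{Stability under Passive Terminations}

We return to the general circuit and show that weighted passivity is exactly what stability under all passive terminations requires.

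\begin{thm}[Absolute stability]
\label{thm:abs}
System \eqref{eq:net} is absolutely stable if and only if it is strictly $\kappa$-passive for some $\kappa\in\real^{m+1}_{>0}$.
\end{thm}

\begin{pf}
The function \eqref{eq:V} lies between two positive multiples of $\mathcal H$. So \eqref{eq:diss} with $S=\mathcal V$ and $\varepsilon>0$ implies \eqref{eq:abs}.

Conversely, assume \eqref{eq:abs}. Take steady-state deviations $\xi_1,\dots,\xi_r$ and weights $\alpha_a>0$ with sum one. Put $\hat F_k=\sum_a\alpha_aF_k(\xi_a)$ and $\hat n=\sum_a\alpha_a|\xi_a|^2$. For an integer $N$, we build a trajectory from the operating point by prescribing $(\omega,v)$. One cycle consists, for $a=1,\dots,r$, of a linear ramp of unit duration to the value in the $a$-th steady state, followed by a hold of duration $\alpha_aN$. We run $N$ cycles. The variable $x$ solves its own equation, and $\tau,i_l$ are read off from the other rows of \eqref{eq:net}.

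Solutions of the homogeneous equation for $x$ satisfy $\frac{d}{dt}\frac12\ip{x}{E_xx}=-\ip{x}{A_{xx}x}$, whatever $\omega(t)$ is. Hence $x$ is bounded uniformly in $N$, and during each hold it approaches its steady-state value at a fixed exponential rate. By \eqref{eq:bal}, the integral of $s_k$ is $N\hat F_k+O(1)$ over a cycle and $O(N)$ over any part of a cycle. The integral of $|\tilde\xi|^2$ over a cycle is $N\hat n+O(1)$. Dividing \eqref{eq:abs} by $N^2$ and letting $N\to\infty$ gives
\[
\hat n\le K\max\{0,\hat F_0,\dots,\hat F_m\}.
\]
So the convex hull of the vectors $(F_k(\xi)-|\xi|^2/K)_{k=0}^m$, taken over all steady-state deviations $\xi$, misses the open negative orthant. Separation gives $\kappa\ge0$ with $\sum_k\kappa_k=1$ and $F_\kappa(\xi)\ge|\xi|^2/K$ for all these $\xi$. Each $|F_k(\xi)|$ is at most a constant times $|\xi|^2$. We can therefore make all weights positive and keep the lower bound $|\xi|^2/(2K)$. Theorem~\ref{thm:main} completes the proof. \done
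\end{pf}

\subsection{Relation to Other Passivity Tests}

The shifted energy used by \citet{CT14}, \citet{AJD18} and \citet{MMOS19} corresponds to $P=E_x$ and unit weights. That passivity forces a monotonicity property of the steady states is well known \citep{HAP11}. The converse fails for general systems, even linear ones. It holds here because a steady state of the converter can have any frequency, so the steady states probe the entire frequency response of the AC circuit. The time-sharing argument in Theorem~\ref{thm:abs} is adapted from the lossless S-procedure of \citet{MT93}.

\section{AC-port passivity and frequency regulation}
\label{sec:ac}

From now on we consider the LC model \eqref{eq:LC}. A DC-side P controller with gain $K_p$ adds $K_p/\eta^2$ to $D$, and a derivative gain $K_d$ adds $K_d/\eta^2$ to $M$. Once these are absorbed, $\tau$ is constant and the relevant property is AC-passivity.

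\subsection{Steady-State Damping Curves}

For $\nu\in\real$, let
\[
Z=R+j\nu L,\quad Y=\frac1Z,\quad g=G+\re Y,\quad \sigma=Y\lambda-c,
\]
and define
\begin{equation}
\label{eq:d}
d_\pm(\nu)=\psi\Big(\frac{\re(Y\sigma)\pm|Y\sigma|}{2g}-\re(Y\lambda)\Big).
\end{equation}
These functions are continuous and tend to zero as $|\nu|\to\infty$. They do not depend on $D$ or $M$.

The points of $\mathcal K_\nu$ with $w=1$ are $\xi_\nu(v)=(1,Y(j\lambda-v),v)$, $v\in\cplx$. At these points $F_0$ and $F_1$ take the values
\begin{subequations}
\label{eq:phi}
\begin{align}
\phi_0(\nu,v)&=D+\psi\re(Y\lambda)-\ip{j\psi\bar Y}{v},\\
\phi_1(\nu,v)&=g|v|^2-\ip{j\sigma}{v}.
\end{align}
\end{subequations}
By \eqref{eq:ss}, $(\nu-\omega^*)\xi_\nu(v)$ is the deviation of a steady state, and at that steady state
\begin{equation}
\label{eq:ssphi}
\omega=\nu,\quad\tilde\tau=(\nu-\omega^*)\phi_0,\quad s_1=(\nu-\omega^*)^2\phi_1.
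\end{equation}

\begin{lem}[Damping curves]
\label{lem:disc}
For each $\nu\in\real$, the set $\{v:\phi_1\le0\}$ is a closed disc, possibly a point, that contains $v=0$. On it, $\phi_0$ has range $[D-d_+(\nu),D-d_-(\nu)]$. If $\nu\ne\omega^*$ and $d_-(\nu)<D<d_+(\nu)$, there is a steady state with $\omega=\nu$, $\tau=\tau^*$ and $s_1<0$.
\end{lem}

\begin{pf}
The disc has center $j\sigma/(2g)$ and radius $|\sigma|/(2g)$. The function $\phi_0$ is affine in $v$, with gradient of length $\psi|Y|$. This gives the range. If zero is interior to the range, then $\phi_0$ vanishes at an interior point of the disc, where $\phi_1<0$. Now use \eqref{eq:ssphi}. \done
\end{pf}

\subsection{Passivity on a Frequency Band}

The conditions of Section~\ref{sec:exact}, like \eqref{eq:old}, concern all real frequencies. The steady states that decide them may lie far from $\omega^*$. Following \citet{KRP26b}, we therefore also consider trajectories whose frequency stays in a band. No bound is placed on currents or AC voltages.

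\begin{thm}[AC-passivity on a band]
\label{thm:band}
Let $\mathcal I$ be a compact interval with $\omega^*$ in its interior.
\begin{enumerate}
\item If \eqref{eq:LC} is strictly AC-passive on $\mathcal I$ for some $M>0$, then $D>\max_{\mathcal I}d_+$.
\item If $D>\max_{\mathcal I}d_+$, there is $M_0$ such that \eqref{eq:LC} is strictly AC-passive on $\mathcal I$ for all $M\ge M_0$.
\end{enumerate}
\end{thm}

\begin{pf}
(1) Apply \eqref{eq:diss} to the steady states \eqref{eq:ssphi}. For $\nu\in\mathcal I\setminus\{\omega^*\}$, this shows that $\phi_0=0$ implies $\phi_1\ge\varepsilon$. Since $\psi Y\neq0$, the line $\{v:\phi_0=0\}$ varies continuously with $\nu$. So the implication also holds at $\nu=\omega^*$. Thus $\phi_0$ has no zero on
\[
\{(\nu,v):\nu\in\mathcal I,\ \phi_1(\nu,v)\le0\}.
\]
This set is connected by Lemma~\ref{lem:disc}, so $\phi_0$ has constant sign on it. If the sign is positive, the claim follows from the same lemma.

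Suppose that the sign is negative, so that $\phi_0(\omega^*,0)<0$. Keep $v\equiv v^*$ by choosing $i_l=i-(G+j\omega C)v^*$. Then $s_1=0$, and $(\omega,i)$ obeys a smooth autonomous equation. A number $\beta>0$ is an eigenvalue of its linearization, with eigenvector $(1,j\lambda/(Z(\omega^*)+\beta L))$, if
\[
M\beta+D+\psi\re\frac{\lambda}{Z(\omega^*)+\beta L}=0 .
\]
The left side equals $\phi_0(\omega^*,0)<0$ at $\beta=0$ and tends to $+\infty$, so such an eigenvalue exists. By the unstable manifold theorem, some nonconstant solution on $(-\infty,0]$ has $\omega\in\mathcal I$ and tends to the operating point as $t\to-\infty$. Along it, \eqref{eq:diss} gives $S|_{t=0}\le-\varepsilon\int_{-\infty}^0|\tilde\xi|^2<0$, a contradiction.

(2) For $q>0$, the function $q\phi_0+\phi_1$ is minimized at $v_o=j(\sigma+q\psi\bar Y)/(2g)$. Its minimum is
\begin{multline*}
q\big(D+\psi\re(Y\lambda)\big)-\frac{|\sigma+q\psi\bar Y|^2}{4g}\\
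=q\big(D-d_+(\nu)\big)-\frac{(q\psi|Y|-|\sigma|)^2}{4g}\,.
\end{multline*}
Fix $\delta>0$ with $\delta\psi/(4RG)<D-\max_{\mathcal I}d_+$, and define the smooth functions
\[
q(\nu)=\frac{\sqrt{|\sigma|^2+\delta^2}}{\psi|Y|},\quad
h(\nu)=-c-\frac Gg\big(\sigma+q\psi\bar Y\big).
\]
Then $(q\psi|Y|-|\sigma|)^2\le\delta^2\le\delta q\psi|Y|$. Since $|Y|\le1/R$ and $g\ge G$, the minimum above is positive for all $\nu\in\mathcal I$.

Consider the Hermitian form
\begin{align}
\Lambda_\nu={}&qF_0+F_1+F_L+\ip{jhw}{Zi+v-jw\lambda}\nonumber\\
={}&\big(qD-\ip{h}{\lambda}\big)|w|^2+R|i|^2+G|v|^2\nonumber\\
&+\ip{jw(q\psi-\lambda+\bar Zh)}{i}+\ip{jw(c+h)}{v}.
\label{eq:Lam}
\end{align}
For $w=1$ it is a strictly convex function of $(i,v)$, and it agrees with $q\phi_0+\phi_1$ on the plane $Zi+v=j\lambda$. At $\xi_\nu(v_o)$ its derivative along this plane vanishes. Its gradient in $v$ at that point is $2Gv_o+j(c+h)=0$. These directions span $\cplx^2$, so $\xi_\nu(v_o)$ is the global minimizer for $w=1$, and the minimum is positive. For $w=0$ the form equals $R|i|^2+G|v|^2$. Hence $\Lambda_\nu$ is positive definite. By compactness, $\Lambda_\nu(\xi)\ge2\varepsilon|\xi|^2$ for all $\nu\in\mathcal I$, with some $\varepsilon>0$ that does not depend on $M$.

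Now take
\begin{align*}
S={}&M\int_{\omega^*}^{\omega}q(\nu)(\nu-\omega^*)\,d\nu+\tfrac12L|\tilde i|^2+\tfrac12C|\tilde v|^2\\
&+L\tilde\omega\ip{jh(\omega)}{\tilde i}.
\end{align*}
This is nonnegative once $M\min_{\mathcal I}q>L\max_{\mathcal I}|h|^2$. With $\tilde\tau=0$, equations \eqref{eq:err} and \eqref{eq:bal} give
\begin{multline}
\label{eq:Sdot}
s_1-\dot S=\Lambda_\omega(\tilde\xi)\\
+\frac LM\big(D\tilde\omega+\ip{j\psi}{\tilde i}\big)\ip{jh(\omega)+j\tilde\omega h'(\omega)}{\tilde i}.
\end{multline}
For $\omega\in\mathcal I$, the last term is bounded in modulus by a constant times $|\tilde\xi|^2/M$. Thus $s_1-\dot S\ge\varepsilon|\tilde\xi|^2$ for all large $M$. \done
\end{pf}

The cross term in $S$ is built from the Lagrange multiplier of a steady-state optimization, a device familiar from economic predictive control \citep{DAR11}. In a converter, the required inertia can be supplied by the gain $K_d$.

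\begin{rem}[A test for a given inertia]
\label{rem:test}
Equations \eqref{eq:Lam} and \eqref{eq:Sdot} also hold for constants $q>0$ and $h\in\cplx$. Suppose that $qM>L|h|^2$ and $R':=R-L\psi|h|/M>0$. Completing squares shows that \eqref{eq:LC} is strictly AC-passive on $\mathcal I$ if
\begin{multline}
\label{eq:test}
qD>\ip{h}{\lambda}+\frac{|c+h|^2}{4G}\\
+\frac{|q\psi-\lambda+(\bar Z+LD/M)h|^2}{4R'}
\end{multline}
for all $\nu\in\mathcal I$. The right side is convex in $\nu$, so only the two endpoints need to be checked. \done
\end{rem}

\subsection{Global Passivity and Stability under P and PID Control}

On the whole frequency axis, no condition on the inertia is needed. Define
\[
D^\flat=\sup_{\nu\in\real}d_+(\nu)\ \ge0 .
\]

\begin{thm}[Exact AC-port threshold]
\label{thm:global}
For system \eqref{eq:LC} with any $M>0$, the following are equivalent:
\begin{enumerate}
\item The system is strictly AC-passive on $\real$.
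\item $D>D^\flat$.
\item $qD>\Phi(q)$ for some $q>0$.
\item The system is absolutely stable.
\end{enumerate}
If $D<D^\flat$, some steady state has $\tau=\tau^*$ and $s_1<0$, so the system is not AC-passive on $\real$. Moreover, $D^\flat\le D^\sharp\le D_0$ and
\begin{equation}
\label{eq:bounds}
|\lambda|\ \le\ \frac{2RD^\flat}{\psi}+\re\lambda\ \le\ \sqrt{|\lambda|^2+\frac RG|c|^2}\,.
\end{equation}
\end{thm}

\begin{pf}
Theorems~\ref{thm:LC} and~\ref{thm:abs} give $(3)\Leftrightarrow(4)$. Since $s_0=0$ when $\tau\equiv\tau^*$, Theorem~\ref{thm:LC} also gives $(3)\Rightarrow(1)$.

$(1)\Rightarrow(2)$. Theorem~\ref{thm:band} gives $D>d_+(\nu)$ for all $\nu$. This implies (2), because $D>0$ and $d_+$ is continuous and vanishes at infinity.

$(2)\Rightarrow(3)$. Choose $D'\in(D^\flat,D)$, and let $F_0'$ be $F_0$ with $D'$ in place of $D$. Let
\[
\mathcal C=\{y\in\real^3:y_1\le0,\ y_2\le0,\ y_3=0\}.
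\]
We first show that $(F_0',F_1,F_L)(\xi)\in\mathcal C$ forces $\xi=0$. For $w=0$ this follows from \eqref{eq:w0}. Otherwise we scale to $w=1$. If $i=0$, then $F_0'=D'>0$, which is excluded. If $i\ne0$, then $F_L=0$ means that $Ri+v-j\lambda$ is a real multiple of $ji$. So $\xi=\xi_\nu(v)$ for some $\nu\in\real$. As $F_1\le0$, Lemma~\ref{lem:disc} gives $F_0'\ge D'-d_+(\nu)>0$, which is again excluded.

Let $\Gamma$ be the convex hull of $\{(F_0,F_1,F_L)(\xi):|\xi|=1\}$, and suppose that $\Gamma$ meets $\mathcal C$. Then $\sum_a(F_0,F_1,F_L)(\xi_a)\in\mathcal C$ for finitely many nonzero $\xi_a$. By \eqref{eq:w0}, some $\xi_a$ has $w\neq0$. Hence $\sum_a(F_0',F_1,F_L)(\xi_a)$ lies in $\mathcal C$ and has a negative first entry. By Lemma~\ref{lem:three}, it equals $(F_0',F_1,F_L)(\xi)$ for a single $\xi$, which must be nonzero. This contradicts the previous paragraph.

The compact convex set $\Gamma$ can thus be strictly separated from the closed convex cone $\mathcal C$. This yields $\kappa_0,\kappa_1\ge0$ and $p\in\real$ such that $\kappa_0F_0+\kappa_1F_1+pF_L$ is positive definite. After a small perturbation and a rescaling, $\kappa_0>0$ and $\kappa_1=1$. Theorems~\ref{thm:main} and~\ref{thm:LC} give (3).

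Next, let $D<D^\flat$. The set $\{\nu:d_+(\nu)>D\}$ is nonempty, open and bounded. Take one of its component intervals. We cannot have $\lambda=c=0$, since then $d_+\equiv0$. Hence $\sigma=Y(\lambda-Zc)$ vanishes for at most one $\nu$, and it is nonzero at some endpoint of the interval. At that endpoint, $d_-<d_+=D$. Nearby points $\nu\ne\omega^*$ of the interval have $d_-<D<d_+$, and Lemma~\ref{lem:disc} supplies the steady state.

Finally, $(2)\Leftrightarrow(3)$ holds for every $D>0$. Since $D^\flat\ge0$ and $\Phi\ge0$, it follows that $D^\flat=\inf_{q>0}\Phi(q)/q\le D^\sharp$. Dropping the negative term in $\Phi$ and taking the infimum over $q$ gives the upper bound in \eqref{eq:bounds}. Setting $v=0$ in Lemma~\ref{lem:disc} gives $d_+\ge-\psi\re(Y\lambda)$. As $\nu$ varies, $Y$ covers the circle with center and radius $1/(2R)$, except for the origin. This gives the lower bound. \done
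\end{pf}

For the machine model, $C=0$, the two bounds coincide. The machine is therefore strictly AC-passive on $\real$ if and only if
\[
D>\frac{\psi}{2R}\big(|\lambda|-\re\lambda\big).
\]
For $c\neq0$ and a fixed operating state, $D^\flat=O(G^{-1/2})$ as $G\to0$, whereas $D_0$ and $D^\sharp$ grow like $1/G$.

We now close both ports. Let $C>0$ and $G_l\ge0$. Call a load $i_l=\Upsilon(t,v)$ {\em admissible} if $\Upsilon$ is continuous, is locally Lipschitz in $v$, and satisfies $\Upsilon(t,v^*)=i_l^*$ and
\[
\ip{v-v^*}{\Upsilon(t,v)-i_l^*}\ge G_l|v-v^*|^2\quad\text{for all }t,v.
\]
This class contains the loads of \citet{AJD18} with conductance $G_l$, and it allows susceptances of either sign. With gains $K_p,K_i,K_d\ge0$, let
\begin{equation}
\label{eq:pid}
\tilde i_{dc}=-K_p\tilde v_{dc}-K_d\dot v_{dc}-K_i\zeta/\eta,\qquad\dot\zeta=\tilde\omega .
\end{equation}
The state $\zeta$ is omitted if $K_i=0$. If $K_i>0$, a constant error in the feedforward current only shifts $\zeta$.

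\begin{cor}[Sharp stability condition]
\label{cor:pid}
Consider \eqref{eq:LC} with $C>0$ and controller \eqref{eq:pid}. Compute $D^\flat$ with $G+G_l$ in place of $G$.
\begin{enumerate}
\item If $(G_{dc}+K_p)/\eta^2>D^\flat$, the operating point is globally exponentially stable for every admissible load.
\item If $(G_{dc}+K_p)/\eta^2<D^\flat$ and $K_i=0$, there is $Y_l\in\cplx$ with $\re Y_l>G_l$ such that the admissible load $i_l=i_l^*+Y_l(v-v^*)$ produces a second equilibrium.
\end{enumerate}
\end{cor}

\begin{pf}
Absorb $K_p$, $K_d$ and $G_l$ into $D$, $M$ and $G$. The remaining load current is $i_l'=i_l-G_lv$. For an admissible load we have $s_1\le0$. Also $\tilde\tau=-K_I\zeta$, where $K_I=K_i/\eta^2$.

(1) By Theorems~\ref{thm:global}, \ref{thm:LC} and~\ref{thm:main}, a positive definite quadratic $\mathcal V$ satisfies $\dot{\mathcal V}\le-qK_I\zeta\tilde\omega-\varepsilon|\tilde\xi|^2$ for some $q,\varepsilon>0$. This settles the case $K_i=0$. Otherwise, let $\mathcal W=\mathcal V+\frac12qK_I\zeta^2+\delta M\zeta\tilde\omega$. Then
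\[
\dot{\mathcal W}\le-\varepsilon|\tilde\xi|^2+\delta\big(M\tilde\omega^2-K_I\zeta^2-\zeta(D\tilde\omega+\ip{j\psi}{\tilde i})\big).
\]
For small $\delta>0$, the quadratic form $\mathcal W$ is positive definite in $(\tilde\xi,\zeta)$ and the right side is negative definite.

(2) Theorem~\ref{thm:global} gives a steady state with $\tau=\tau^*$ and $\ip{\tilde v}{\tilde i_l'}>0$. In particular $\tilde v\ne0$. Take $Y_l=G_l+\tilde i_l'/\tilde v$. \done
\end{pf}

Thus, under P control and away from the threshold itself, affine loads are the worst case among all admissible loads. This is analogous to the complex Aizerman theorem for linear plants \citep{HP05}, although the plant here is nonlinear.

\section{Numerical case study}
\label{sec:case}

All numbers below are rounded evaluations of the preceding formulas, in SI units.

\subsection{Converter with LC filter}

We take $R=0.1$, $L=5\cdot10^{-4}$, $C=10^{-5}$, $\omega^*=100\pi$ and $\psi=165/\omega^*$ from \citet{AJD18}, and we choose $G=0.1$. For the reactive current $i^*=60$, condition \eqref{eq:old} requires $D>2.26\cdot10^{-3}$. The exact threshold \eqref{eq:new} is $6.6\cdot10^{-6}$, which is about $340$ times smaller. For the active current $i^*=60j$, the two thresholds differ by less than $0.1\%$. At that point, Theorem~\ref{thm:LC} shows that no storage function can noticeably improve on \eqref{eq:old}.

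\subsection{Synchronous machine benchmark}

\citet{KRP26b} study a 160~MVA, 15~kV machine with $R=0.0297$, $L=7.833\cdot10^{-3}$, $C=0$, $M=5336$ and $\omega^*=377$, on the band $|\tilde\omega|\le3.14$. They report that their Riccati test certifies passivity up to about half of the rated current. It is inconclusive in their Examples~4 and~3, which are cases A and B in Table~\ref{tab}.

We recover $\psi$ from the stated output powers, $P_{\rm out}=40.8$~MW and $136$~MW, using $\psi\omega^*\im i^*=P_{\rm out}+R|i^*|^2$. The currents listed for case B correspond to rated load at power factor $0.85$ leading. We add case C, which is rated load at power factor $0.85$ lagging.

\begin{table}[h]
\caption{Operating points of the benchmark machine.}
\label{tab}
\centering
\begin{tabular}{lrrr}
\hline
 & A & B & C\\
\hline
$\re i^*$ & 2572 & 9332 & 10124\\
$\im i^*$ & 1904 & 5167 & 3358\\
$1/G$ & 55.1 & 16.5 & 16.5\\
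$\psi$ & 57.26 & 71.55 & 110.11\\
$D$ & 563 & 2252 & 2252\\
$D_0$ & 5290 & 58800 & 58800\\
$d_-(\omega^*)$ & $-11500$ & $-1570$ & $-6110$\\
$d_+(\omega^*)$ & 677 & 3620 & 1870\\
\hline
\end{tabular}
\end{table}

In cases A and B we have $d_-<D<d_+$ at $\omega^*$, and hence near $\omega^*$. By Lemma~\ref{lem:disc}, the machine is not AC-passive on any band, for any inertia. No sharper test could have certified these two cases.

In case C we have $\lambda=30.80-26.30j$. We apply Remark~\ref{rem:test} with $q=0.37$ and $h=9-3j$. Then $R'>0.028$ and $qM>L|h|^2$. At both ends of the band, the three terms on the right of \eqref{eq:test} are below $357$, $372$ and $20$, while $qD>833$. The machine is thus strictly AC-passive on the band at rated current, with its actual inertia and no additional control. Condition \eqref{eq:old} would require $26$ times the available damping.

\section{Conclusions}
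\label{sec:concl}

For one converter under matching control with a balanced, linear, strictly lossy AC circuit, strict passivity in the converter's frame is a property of the steady states. For the LC filter, this turns the sufficient condition of \citet{AJD18} into an exact one. It also leads to the exact damping threshold for stability under all passive terminations, and to a band-limited condition that is exact for large inertia. The least inertia for which the band-limited condition is sufficient remains to be found. Our arguments rely on a constant modulation amplitude and a single rotating frame, so amplitude control loops and networks of several grid-forming units are not covered.

\begin{thebibliography}{99}

\bibitem[Arghir et~al.(2018)]{AJD18}
Arghir, C., Jouini, T., D\"orfler, F., 2018. Grid-forming control for power converters based on matching of synchronous machines. Automatica 95, 273--282. arXiv:1706.09495.

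\bibitem[Caliskan and Tabuada(2014)]{CT14}
Caliskan, S.Y., Tabuada, P., 2014. Compositional transient stability analysis of multimachine power networks. IEEE Trans. Control Netw. Syst. 1(1), 4--14.

\bibitem[Diehl et~al.(2011)]{DAR11}
Diehl, M., Amrit, R., Rawlings, J.B., 2011. A Lyapunov function for economic optimizing model predictive control. IEEE Trans. Autom. Control 56(3), 703--707.

\bibitem[Fradkov and Yakubovich(1979)]{FY79}
Fradkov, A.L., Yakubovich, V.A., 1979. The S-procedure and duality relations in nonconvex problems of quadratic programming. Vestnik Leningrad Univ. Math. 6, 101--109.

\bibitem[Hines et~al.(2011)]{HAP11}
Hines, G.H., Arcak, M., Packard, A.K., 2011. Equilibrium-independent passivity: A new definition and numerical certification. Automatica 47(9), 1949--1956.

\bibitem[Hinrichsen and Pritchard(2005)]{HP05}
Hinrichsen, D., Pritchard, A.J., 2005. Mathematical Systems Theory I. Springer.

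\bibitem[Iwasaki and Hara(2005)]{IH05}
Iwasaki, T., Hara, S., 2005. Generalized KYP lemma: Unified frequency domain inequalities with design applications. IEEE Trans. Autom. Control 50(1), 41--59.

\bibitem[Jiang(2026)]{J26}
Jiang, X., 2026. Shifted dissipativity and rotor-angle feedback for orbital stability of power networks. arXiv:2604.25738.

\bibitem[Jouini and Sun(2020)]{JS20}
Jouini, T., Sun, Z., 2020. Steady state characterization and frequency synchronization of a multi-converter power system on high-order manifold. arXiv:2007.14064.

\bibitem[Khodabakhshloo et~al.(2026a)]{KRP26a}
Khodabakhshloo, M., Ratnam, E.L., Petersen, I.R., 2026a. Negative imaginary and passivity properties of synchronous machine systems. arXiv:2605.04796.

\bibitem[Khodabakhshloo et~al.(2026b)]{KRP26b}
Khodabakhshloo, M., Ratnam, E.L., Petersen, I.R., 2026b. State-feedback passivity control for synchronous machine systems. arXiv:2611.07276.

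\bibitem[Megretski and Treil(1993)]{MT93}
Megretski, A., Treil, S., 1993. Power distribution inequalities in optimization and robustness of uncertain systems. J. Math. Syst. Estim. Control 3(3), 301--319.

\bibitem[Monshizadeh et~al.(2019)]{MMOS19}
Monshizadeh, N., Monshizadeh, P., Ortega, R., van der Schaft, A., 2019. Conditions on shifted passivity of port-Hamiltonian systems. Syst. Control Lett. 123, 55--61.

\bibitem[Natarajan and Weiss(2018)]{NW18}
Natarajan, V., Weiss, G., 2018. Almost global asymptotic stability of a grid-connected synchronous generator. Math. Control Signals Syst. 30. arXiv:1610.04858.

\bibitem[Tayyebi et~al.(2020)]{TAD20}
Tayyebi, A., Anta, A., D\"orfler, F., 2020. Hybrid angle control and almost global stability of grid-forming power converters. arXiv:2008.07661.

\bibitem[Yakubovich(1973)]{Y73}
Yakubovich, V.A., 1973. A frequency theorem in control theory. Siberian Math. J. 14(2), 265--289.

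\end{thebibliography}

\end{document}
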